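# Minimal Correctable Memory under Nonlinear Actions with Uniformly Smooth Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A world model that cannot replay its past must carry its candidate scene states through every action, in enough detail for a later view to choose among them. Zhang, Tian, Wang and Song determined the memory this takes for dense archives under certain grid-preserving actions. We determine it for arbitrary nonlinear, possibly noninvertible actions whose compositions are uniformly bounded in $C^r$, $r>1$. We assume fixed dimension $d$, an unrestricted number of candidates, smooth renderers and small observation margins. Up to constants, the optimal memory over $T$ steps is the static cost plus $\epsilon^{-d/r}\log T$ bits, where $\epsilon$ is the required state precision. A deterministic code attains this bound, and randomization cannot improve it. Smoothness is essential: for $d\ge2$ and uniformly Lipschitz compositions, deterministic memory is $\Omega(\log^2T)$ at constant accuracy.

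## 1. Introduction

A hidden object may turn, slide, deform or settle many times before it is seen again. During that time a correctable model holds a set of explanations. Each action moves the set, each image adds to it, and a later view removes part of it. The model must then generate frames consistent with what remains.

Zhang et al. [1] formalized this task and found its memory cost for coordinate assignments and clipped doublings. These actions send grid cells to grid cells, so suitable integer statistics update exactly. A small rotation or bend destroys that property. Rounding after every step then accumulates error, and standard hierarchical compression multiplies the memory by a power of $\log T$.

We ask how much of this loss is unavoidable. When compositions of actions stay uniformly smooth, the answer is a sum of two terms. The *shape* term is the cost of storing a motionless archive. The *drift* term pays $\log T$ bits for each degree of freedom of the accumulated motion. The two are never multiplied.

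The main difficulty is that actions can contract some regions, fold others and preserve the rest while new candidates keep arriving. No single moving coordinate system then lasts. We show that a bounded number of compression levels suffices for every horizon.

Our contributions, in the regime of Theorem 1, are:

- We prove matching deterministic and randomized memory bounds for action sequences with uniformly $C^r$-bounded compositions, for every $r>1$. We extend them to a budget of smooth expansions.
- We construct a code whose only dependence on the horizon is the precision of $O(\epsilon^{-d/r})$ simulated points. It uses the actions only by evaluating them at those points.
- We show that the deterministic law fails for Lipschitz actions when $d\ge2$.

## 2. Related Work

**Correctable memory and state tracking.** The model, the static hull code, the Taylor argument with mixtures and the static lower bound come from [1]. Chung et al. [2] study error accumulation in particular recurrent architectures. Our bounds concern all encoders.

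**The wrapping effect.** Repeatedly enclosing a moving set inflates it [3]. Moving coordinates [4], Taylor models [5] and cascades of zonotopes [6] reduce this effect. Our charts follow the idea of Taylor models. We add continual insertion and identify the optimal number of bits.

**Streaming summaries.** We use merge-and-reduce [7]. Epochs and the compression of older epochs appear in streaming coresets [8, 9]. Filtering a stream before merge-and-reduce appears in [10], and storing coarse offsets from a few precise points appears in [11]. Those works summarize points that do not move. Our bounded-depth argument is inspired by Simon's factorization forests [12], although it does not use his theorem.

**Counting lower bounds.** Braverman, Garg and Woodruff [13] proved a logarithmic bound for the coin problem by charging information at each time scale. Direct sums for independent increments appear in [13, 14]. We need every counter to stay bounded, which makes the increments dependent. We adapt their approach using the entropy form [17] of the sharp Young inequality [15, 16].

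## 3. Continuation with General Actions

### 3.1 Archives, corrections and excess

States lie in $X=[0,1]^d$. Step $t\le T$ supplies an action $A_t:X\to X$ and a finite candidate set $O_t\subset X$ of any size. The archive is
$$V_0=\varnothing,\qquad V_t=A_t(V_{t-1})\cup O_t .$$

A query may follow any step. It consists of a closed correction $\mathcal C\subseteq X$ meeting $V_t$ and finitely many renderers $G_j$ with pixel values in $[0,1]$. Each pixel's gradient is bounded by $J$ and is $(s-1)$-Hölder with constant $M$, where $1<s\le2$. The correction has *margin* $\gamma$: any point of $X$ at distance less than $\gamma$ from a candidate has the same membership in $\mathcal C$ as that candidate.

Using the root-mean-square image norm, put
$$\mathcal L(V,x)=\max_{u\in V\cap\mathcal C}\max_j\|G_j(u)-G_j(x)\|^2,\qquad F(V)=\min_{x\in\mathcal C}\mathcal L(V,x).$$
Whenever $F(V_t)\le\sigma^2$, the readout must return $x\in\mathcal C$ with *excess* $\mathcal L(V_t,x)-F(V_t)\le\delta$.

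The encoder keeps $B$ bits between steps, and the readout sees those bits and the query. The parameters and clock are public, and temporary workspace is free. A randomized encoder has public coins and must bound the expected excess for each fixed episode and query. Write $B^{\rm det}$ and $B^{\rm rand}$ for the least budgets.

### 3.2 Regular action sequences

A *window* is a composition $A_{u,v}=A_v\circ\dots\circ A_{u+1}$. For $r\ge1$ put $n=\lceil r\rceil-1$. Let $\|A\|_r$ be the maximum of the supremum norms of $DA,\dots,D^nA$ and the $(r-n)$-Hölder constant of $D^nA$. In particular, $\|A\|_1$ is the Lipschitz constant.

An episode is *$(r,L)$-regular* if every window has $\|A_{u,v}\|_r\le L$. For suitable $L$, this includes all sequences of affine self-maps of $X$, and hence the coordinate assignments of [1]. It also includes their conjugates by time-varying diffeomorphisms with uniform smoothness bounds in both directions. Neither invertibility nor contraction is assumed.

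## 4. Memory Needed under Nonlinear Actions

### 4.1 The memory law

Put $q=\delta/\sigma$, $\epsilon=\min\{q,\gamma\}$, $\nu=\min\{r,s\}$ and
$$W=(\gamma/\epsilon)^{(d-1)/2}\quad(d\ge2),\qquad W=\log_2(1+\gamma/\epsilon)\quad(d=1).$$

**Theorem 1 (Shape plus drift).** *Fix $d\ge1$, $r>1$, $1<s\le2$, $J,M>0$ and $L\ge2$. There is $c_0>0$ such that the following holds whenever $\sigma\le c_0$, $0<\delta\le c_0\sigma^2$, $0<\gamma\le c_0\min\{\sigma,q^{1/\nu}\}$ and $T\ge2$. For $(r,L)$-regular episodes,*
$$B^{\rm rand}\asymp B^{\rm det}\asymp\underbrace{\gamma^{-d}W}_{\text{shape}}+\underbrace{\epsilon^{-d/r}\log T}_{\text{drift}} .$$
*The constants depend only on $d,r,s,J,M,L$.*

The first term is the static dense rate of [1]. For example, take $d=r=s=2$, fixed $\sigma$ and $\gamma\asymp\sqrt q$. The law becomes
$$B\asymp q^{-5/4}+q^{-1}\log T .$$
Regular motion therefore costs only a constant factor until $\log T$ reaches order $q^{-1/4}$.

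Unstable steps can also be budgeted. Suppose that at most $H$ steps are marked as expanding when they arrive. Windows without them satisfy $\|A\|_r\le L$. A window containing $j\ge1$ of them has derivative bounded by $2^jL$, with $(\nu-1)$-Hölder constant at most $2^{j\nu}L$.

**Corollary 2 (Smooth expansions).** *Under the parameter conditions of Theorem 1, with $L$ a sufficiently large constant and $T\ge2H+2$,*
$$B^{\rm rand}\asymp B^{\rm det}\asymp2^{dH}\gamma^{-d}W+(2^H/\epsilon)^{d/r}\log T .$$

The clipped doublings of [1] are not differentiable and are not covered by this corollary.

### 4.2 A code that moves with the actions

Say that $x$ is *$\theta$-covered* by a finite set $V$ if some random point $Y\in V$ satisfies
$$|Y-x|\le\theta\gamma\ \text{ always},\qquad|\mathbb EY-x|\le\theta\epsilon .$$
Let $\Delta(U,V)$ be the least $\theta$ for which every point of either set is $\theta$-covered by the other. The first condition protects membership in a correction, and the second protects the rendered images.

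**Theorem 3 (Set tracking).** *Fix $d,L$, $r>1$, $1<\nu\le\min\{r,2\}$ and $0<\theta_*<1$. Let $0<\epsilon\le\gamma\le\epsilon^{1/\nu}\le1/2$. On $(r,L)$-regular episodes, a deterministic encoder can produce at every step a finite $\widehat V_t\subset X$ with $\Delta(V_t,\widehat V_t)\le\theta_*$. It stores $O(\gamma^{-d}W)$ bits and $O(\epsilon^{-d/r})$ points, called tracers, of $O(\log(T/\epsilon))$ bits each. It evaluates actions only at tracers. If tracers are stored exactly, no horizon bound is needed.*

The code has three stages.

**Recent candidates** are recorded in local coordinates carried by the tracers. Their records do not change under actions. When too many coordinate charts are needed, the current *epoch* ends.

**Older candidates** occupy less space. An epoch can end only if some window collapses a pair of points. We show that repeated collapses force volume to decay exponentially everywhere. Past epochs therefore have summable storage costs.

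**The oldest candidates** pass through a cascade. Each level delays its input, discards what it already covers, and empties into the next level when full. A level can fill only if some pair of trajectories first resists contraction and later collapses. Smoothness bounds the depth to which such events can be nested.

*Proof of the upper bound in Theorem 1.* Apply Theorem 3. Its cost is within the claimed bound by (A.2) below. A covering mixture lies at distance less than $\gamma$ from the point it covers, so the margin gives $\Delta(V_t\cap\mathcal C,\widehat V_t\cap\mathcal C)\le\theta_*$. For any pixel $g$ and any mixture $Y$ covering $u$, Taylor's formula gives
$$|g(u)-\mathbb Eg(Y)|\le J\theta_*\epsilon+M(\theta_*\gamma)^s\le(J+M)\theta_*q=:\eta .$$
By convexity of norms, $\sqrt{\mathcal L(V_t,x)}$ and $\sqrt{\mathcal L(\widehat V_t,x)}$ differ by at most $\eta$ for every $x$. A minimizer of the second over $\mathcal C$ has excess at most $4\sigma\eta+4\eta^2$. This is at most $\delta$ when $\theta_*$ is chosen so that $\eta\le q/8$. ∎

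### 4.3 Why the horizon has a price

A $C^r$-bounded deformation can move about $\epsilon^{-d/r}$ separated candidates independently by distances of order $\epsilon$. Let each perform a bounded random walk, with the actions revealing only its increments. Later queries estimate the final positions. We prove that, at some step, memory must hold a constant amount of information per walk about each of $\Omega(\log T)$ disjoint parts of the past.

## 5. Why Smoothness Is Needed

At fixed accuracy, Theorem 1 gives $\Theta(\log T)$ bits for every $r>1$. The endpoint behaves differently.

**Theorem 4 (Lipschitz actions).** *Let $d\ge2$, $\sigma\le\min\{1,J\}$ and $\delta<\sigma^2/64$. For $(1,9)$-regular episodes, $B^{\rm det}=\Omega(\log^2T)$. This holds with piecewise affine actions, one linear pixel and $\mathcal C=X$.*

Thus no fixed number of $O(\log T)$-bit words supports deterministic tracking of these archives, even though no window stretches distances by more than a factor of nine.

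## 6. Conclusion

Under uniformly smooth compositions and small margins, correctable memory is the sum of a static shape cost and a logarithmic drift cost. Our constants come partly from compactness and are not explicit. The exact Lipschitz rate, including its randomized version, remains open.

---

# Supplementary Material

Section A constructs moving packets, and Section B proves Theorem 3. Section C proves the lower bound in Theorem 1. Sections D and E prove Corollary 2 and Theorem 4. We write $\mathbb B(x,a)$ for a closed ball.

## A. Packets That Follow the Actions

In Sections A and B, the constants $c,C$ depend only on $d,r,\nu,L$, and we may assume $L\ge1$. To *transport* a point or set means to apply the appropriate window. Put $\rho=\epsilon^{1/r}\ge\gamma$.

### A.1 Errors and static codes

Composing mixtures adds their covering parameters, so $\Delta$ obeys the triangle inequality. The error of a union is at most the largest error of its parts. Moving points by at most $\theta\epsilon$ costs at most $\theta$.

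Since $\gamma^\nu\le\epsilon$, Taylor's formula on a convex domain gives
$$\Delta(U,V)\le\theta\le1\quad\Longrightarrow\quad\Delta(AU,AV)\le2\|A\|_\nu\,\theta. \tag{A.1}$$
The same holds for one-sided coverage. Suppose a moving set is replaced at several times, with errors $\theta_i\le1$. Transport each comparison to the present by a single window. The total error is then at most $C\sum_i\theta_i$, with no compounding of $C$.

We also have
$$\rho^{-d}\log(1/\epsilon)\le C\gamma^{-d}W. \tag{A.2}$$
To see this, put $b=(1+1/\nu)/2$. If $\gamma\le\epsilon^b$, then $(\rho/\gamma)^d$ is at least a positive power of $1/\epsilon$. Otherwise $W\ge c\log(1/\epsilon)$.

We use the following result [1, Lemma B.1]. *For $d\ge2$ and $0<\eta\le a$, a nonempty finite subset of a given ball of radius $a$ has an insertion-updatable code of $O((a/\eta)^{(d-1)/2})$ bits. The code determines a convex body within Hausdorff distance $\eta$ of the set's convex hull.* For $d=1$, rounded extrema do the same with $O(\log(1+a/\eta))$ bits.

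Apply this in a cubical *cell* of diameter at most $\theta\gamma$, with $\eta=\theta\epsilon/2$. Take a finite $\eta$-net of the decoded body and project it onto the cell. This gives a *cell code* of $O(W)$ bits. It accepts insertions and decodes to a finite subset of the cell with $\Delta$-error at most $\theta$.

### A.2 Charts

For a tolerance $\theta\le1$, let $h$ be the largest reciprocal integer with $h^r\le\theta\epsilon$. Divide $X$ into cubes of side $h$.

To open a *chart* on such a cube $Q$ at time $u$, place tracers at a scaled copy in $Q$ of a fixed interpolation set for polynomials of total degree at most $n=\lceil r\rceil-1$. At each step, apply the action to every tracer and round within $X$, with error at most $h^r/T$. Let $P_t$ be the polynomial map of degree at most $n$ that sends the initial nodes to the current tracers. Thus $P_u$ is the identity. Write $3Q$ for the concentric cube of side $3h$.

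**Lemma A.1.** *For $u\le t\le t'$:*

1. *On $3Q$, the map $P_t$ is within $Ch^r$ of the degree-$n$ Taylor polynomial of $A_{u,t}$ at any point of $Q$. Its derivatives there are bounded by $C$.*
2. *If $z\in3Q$ and $P_t(z)\in X$, then $|A_{t,t'}(P_t(z))-P_{t'}(z)|\le Ch^r$.*

*Proof.* A window amplifies each rounding error by at most $L$. A tracer at time $t'$ is therefore within $Lh^r$ of the transport of its position at any earlier time.

It follows that the two polynomials in part 1 differ by at most $Ch^r$ at the nodes. Rescale to a unit cube and use equivalence of norms on polynomials. Their $j$th derivatives differ by at most $Ch^{r-j}$ on $3Q$, for $0\le j\le n$. This proves part 1.

For part 2, let $\mathcal T$ be the degree-$n$ Taylor polynomial of $A_{t,t'}$ at $P_t(z)$. All tracers at time $t$ are within $Ch$ of that point. Hence $\mathcal T\circ P_t$ and $P_{t'}$ differ by at most $Ch^r$ at the nodes. The map $\mathcal T\circ P_t$ has bounded derivatives, so on $3Q$ it is within $Ch^{n+1}\le Ch^r$ of a polynomial of degree at most $n$. Equivalence of norms extends the estimate from the nodes to $3Q$. Evaluate it at $z$. ∎

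### A.3 Frozen packets

To *freeze* a finite set $U\subset X$ with tolerance $\theta$, divide $X$ into at most $C(\theta\gamma)^{-d}$ equal cells of diameter at most $\theta\gamma$. Store the occupied cells and their codes. Call the decoded points *seeds*, and open charts on the cubes containing them.

To *read* this packet later, evaluate each seed's chart polynomial and project the result onto $X$. By Lemma A.1, each read point is within $C\theta\epsilon$ of its seed's exact trajectory. The reading is therefore within $\Delta$-distance $C\theta$ of the transport of $U$.

A structure has *weight* at most $w$ if it uses at most $w\gamma^{-d}W$ bits and $w\rho^{-d}$ tracers. Call a set *$f$-thin* if, for each $\eta\in\{\gamma,\rho\}$, it can be covered by $f\eta^{-d}$ balls of radius $\eta$. For $\gamma^d\le f\le C$,
$$\text{a frozen $f$-thin set has weight at most }C\theta^{-d}\sqrt f. \tag{A.3}$$
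Indeed, it uses at most a fraction $Cf$ of the cells and chart cubes. Naming at most $aN$ of $N$ cells takes $aN\log_2(e/a)+1\le C\sqrt a\,N+1$ bits when $a\le1$.

## B. An Archive of Bounded Depth

We fix a small constant $\theta_0$ at the end of this section. Constants in $O(\cdot)$ may depend on it, whereas $c$ and $C$ do not.

### B.1 The current epoch

An epoch begins with no charts and uses tolerance $\theta_0$. Each of its charts carries cell codes for all of $3Q$.

When a candidate $x$ arrives at time $t$, look for a chart and a label $z\in3Q$ with $P_t(z)=x$. If there is one, insert $z$ into that chart's codes. Otherwise open a chart on a cube containing $x$, insert the label $x$, and call $x$ the chart's *anchor*.

Put $\kappa=1/(2L^2)$. The epoch ends after the first step at which the number of charts exceeds the largest size of a $\kappa^2h/2$-separated subset of $X$. Its contents then pass to the next stage. At most $O(\rho^{-d})$ charts persist between steps, each with $O((\rho/\gamma)^d)$ cells. By (A.2), their total weight, including cube indices, is $O(1)$.

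To read the epoch, apply each $P_t$ to its decoded labels. Lemma A.1 and (A.1) give error $C\theta_0$ relative to the epoch's transported candidates. Since $X$ is convex, the resulting points are within $C\theta_0\epsilon$ of $X$. We project them onto $X$ at a further cost of $C\theta_0$.

Call a window *collapsing* if $|Ax-Ay|<\kappa|x-y|$ for some $x,y$.

**Lemma B.1.** *For small $\theta_0$, every completed epoch contains a collapsing window.*

*Proof.* Suppose not. Consider a chart opened at time $u$ with anchor $x$, and put $A=A_{u,t}$ for a time $t$ in the epoch. All singular values of $DA(x)$ are at least $\kappa$. On $\mathbb B(x,h)\subset3Q$, Lemma A.1 gives
$$P_t(z)=A(x)+DA(x)(z-x)+e(z),\qquad|e(z)|\le Ch^\nu\le\kappa h/2 .$$
If $|y-A(x)|\le\kappa h/2$, the map $z\mapsto x+DA(x)^{-1}(y-A(x)-e(z))$ sends this ball into itself. Brouwer's theorem gives a label for $y$.

Every new anchor is therefore farther than $\kappa h/2$ from all transported earlier anchors. At the end of the epoch, the transported anchors are $\kappa^2h/2$-separated. This contradicts the stopping rule. ∎

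### B.2 Past epochs become thin

**Lemma B.2.** *If $E:X\to X$ is $C^1$, $E\circ E=E$ and $\det DE\not\equiv0$, then $E$ is the identity.*

*Proof.* The fixed-point set $Y=E(X)$ is compact and connected. By the inverse function theorem it contains an open subset of $\mathbb R^d$, on which $\det DE=1$. On $Y$ we have $(DE)^2=DE$, so the determinant is $0$ or $1$. By connectedness it is $1$ throughout $Y$.

The inverse function theorem now shows that $Y\cap\operatorname{int}X$ is open. It is also nonempty and closed in $\operatorname{int}X$, so $Y=X$. ∎

**Lemma B.3.** *If a window $A$ contains $j$ completed epochs, the $\gamma$-neighborhood of $A(X)$ is $f_j$-thin, where $f_j=C(2^{-cj}+\epsilon^c)$.*

*Proof.* We first find $K_0=K_0(d,r,L)$ with the following property. In any regular episode, if $K_0$ consecutive intervals each contain a collapsing window, their composition has $|\det DA|\le1/2$ everywhere.

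Suppose there are counterexamples with arbitrarily many intervals. In each one, every window between interval endpoints has $|\det DA|\ge1/(2L^{2d})$ somewhere. By Arzelà–Ascoli, the self-maps with $\|A\|_r\le L$ are precompact in $C^1$. Partition them into finitely many sets of $C^1$-diameter at most $1/i$. Color each pair of endpoints by the set containing its window. In a sufficiently long counterexample, Ramsey's theorem gives endpoints $u<v<w$ for which $A_{u,v}$, $A_{v,w}$ and $A_{u,w}$ have the same color.

Write $A_{u,v}=F_3^i\circ F_2^i\circ F_1^i$, where the factors are windows and $F_2^i$ is collapsing. Pass to a subsequence on which the factors converge in $C^1$ to $F_3,F_2,F_1$. Composition is continuous in $C^1$, so $E=F_3F_2F_1$ satisfies $E\circ E=E$. Its determinant is not identically zero. By Lemma B.2, $E$ is the identity.

The map $F_1F_3F_2$ is then also idempotent, with determinant $1$ on $F_1(X)$. It too is the identity. For large $i$, convexity of $X$ gives
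$$\tfrac12|x-y|\le|F_1^iF_3^iF_2^ix-F_1^iF_3^iF_2^iy|\le L^2|F_2^ix-F_2^iy|$$
for all $x,y$. This contradicts the collapse of $F_2^i$, so $K_0$ exists.

Now let $A$ contain $j$ completed epochs. Lemma B.1 and the chain rule give $|\det DA|\le C2^{-j/K_0}$. The least singular value of $DA$ is therefore everywhere at most $\mu=C2^{-cj}$.

For $\eta\in\{\gamma,\rho\}$, divide $X$ into at most $Cb^{-d}$ cubes of side at most $b=\eta^{1/\nu}$. On each cube, $A$ is within $C\eta$ of its linearization. The $\gamma$-neighborhood of the cube's image lies in a box with one side $C(\mu b+\eta)$ and all other sides $Cb$. In total, $C(\mu+\eta^{1-1/\nu})\eta^{-d}$ balls of radius $\eta$ suffice. Finally, $\eta\le\epsilon^{1/r}$. ∎

The second stage keeps the last $K=\lceil\log_2(1/\epsilon)\rceil$ completed epochs separately. An epoch's *age* is the number of later completed epochs. Whenever its age becomes $j<K$, including $j=0$, read it and freeze the result with tolerance $\theta_0/(j+1)^2$. At age $K$, read it and deliver it to the third stage.

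Each epoch incurs total error at most $C\theta_0\le1$. The set frozen at age $j$ is therefore within $\gamma$ of true candidates that have passed through $j$ completed epochs. By Lemma B.3 and (A.3), this stage has weight
$$O\Big(\sum_{j<K}(j+1)^{2d}\sqrt{f_j}\Big)=O(1).$$

### B.3 The cascade

Put $\beta=\theta_0\epsilon/4$. Choose $k=O(\log(1/\epsilon))$ so that $2^{-k}\sqrt d<\beta$ and any $2^k$ points of $X$ include two within distance $\beta/(4L^2)$. All packets in this stage use tolerance $\theta=\theta_0/(C_1k)$, for a large constant $C_1$.

Level 1 receives one set at the end of each epoch, empty if nothing has reached age $K$. Each level has a *queue* and a *pool*. On receiving a set, it does the following.

1. Freeze the set and append it to the queue.
2. If the queue has $k+1$ packets, remove and read the oldest. Discard this reading if all its points are $\theta_0$-covered by the union of the pool's readings. Otherwise *accept* it.
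3. Freeze an accepted set into the pool with rank zero. While two pool packets have equal rank, read both and replace them by their frozen union, with the next rank.
4. After $2^k$ acceptances, *flush*: read the queue and pool, deliver their union to the next level, and restart empty.

An accepted set undergoes at most $k+1$ freezings in the pool. For large $C_1$, the pool's reading is therefore always within $\theta_0/2$ of the transported union of the sets accepted since the last flush.

Call completed epochs *level-0 blocks*. A *level-$\ell$ block* runs from a start of level $\ell$ to its next flush. It is a union of consecutive level-$(\ell-1)$ blocks.

**Lemma B.4.** *For $\ell\ge1$, every level-$\ell$ block $[u',v']$ contains a level-$(\ell-1)$ block $[u,v]$ with the following property. Two exact trajectories defined from time $u$ have a distance $e(\cdot)$ satisfying*
$$e(u)>0,\qquad e(v)\ge\tfrac12e(u),\qquad e(v')\le\frac{e(u)}{4L}. \tag{B.1}$$

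*Proof.* Each accepted set has a point not $\theta_0$-covered by the pool. That point is farther than $\theta_0\epsilon/2$ from every transported point accepted earlier in the block. Select the exact trajectory of its seed. Read points and their transports stay within $C\theta\epsilon$ of their seeds' trajectories. For large $C_1$, each selected trajectory is thus, at its acceptance, at distance at least $\beta$ from all earlier selected trajectories.

At time $v'$, two of the $2^k$ selected trajectories are within $\beta/(4L^2)$. Let $t$ be the acceptance time of the later one. Because of the queue, both trajectories exist throughout the $k$ level-$(\ell-1)$ blocks preceding $t$.

Since $e(t)\ge\beta>2^{-k}\sqrt d$, one of those blocks $[u,v]$ has $e(v)\ge e(u)/2$. Moreover $e(u)\ge e(t)/L\ge\beta/L$. This gives (B.1). ∎

**Lemma B.5 (Bounded depth).** *There is $\ell_*=\ell_*(d,r,\nu,L)$ such that level $\ell_*$ never flushes.*

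*Proof.* Suppose level $\ell$ flushes. Repeated use of Lemma B.4 gives nested blocks
$$[u_0,v_0]\subseteq\dots\subseteq[u_\ell,v_\ell].$$
For each $j<\ell$ it also gives a pair of trajectories whose distance $e_j$ satisfies (B.1) with $(u,v,v')=(u_j,v_j,v_{j+1})$.

All these pairs exist at time $v_0$. Let $x_j,y_j$ be their positions then, and put $\xi_j=(y_j-x_j)/e_j(u_j)$. The triples $\zeta_j=(x_j,y_j,\xi_j)$ lie in $X\times X\times\mathbb B(0,L)$.

Fix $i<j<\ell$ and define
$$\Psi(x,y,\xi)=\int_0^1DA_{v_0,v_j}(x+\tau(y-x))\,\xi\,d\tau .$$
Since $v_{i+1}\le v_j$,
$$|\Psi(\zeta_j)|=\frac{e_j(v_j)}{e_j(u_j)}\ge\frac12,\qquad|\Psi(\zeta_i)|=\frac{e_i(v_j)}{e_i(u_i)}\le\frac{Le_i(v_{i+1})}{e_i(u_i)}\le\frac14 .$$
The function $\Psi$ is $(\nu-1)$-Hölder with constant $C$ on this domain, so $|\zeta_i-\zeta_j|\ge c$. A bounded subset of $\mathbb R^{3d}$ contains only boundedly many such points. ∎

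### B.4 Proof of Theorem 3

At any time, let $R_\ell$ be the transported union of everything delivered to level $\ell$. Let $\widehat R_\ell$ be the reading of its queue and pool.

Within one block, queueing costs $C\theta$ and the pool costs $\theta_0/2$. A discarded point is $2\theta_0$-covered by accepted points when it is discarded, and hence $C\theta_0$-covered by their transports forever. Errors from different blocks combine by a maximum. Thus
$$\Delta(R_\ell,\widehat R_\ell\cup R_{\ell+1})\le C\theta_0 .$$
Let $\widehat V_t$ be the union of the readings of all three stages. Lemma B.5 gives $\Delta(V_t,\widehat V_t)\le C\ell_*\theta_0$. Choose $\theta_0$ small enough for the preceding arguments and for this bound to be at most $\theta_*$.

By the same accounting, every set frozen in the cascade lies within $\gamma$ of candidates transported through the last $K$ completed epochs. It is therefore $C\epsilon^c$-thin. The cascade has $O(k)$ packets, so (A.3) bounds its weight by $O(k^{d+1}\epsilon^{c/2})=O(1)$. Its counters are absorbed by (A.2).

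All tolerances are $\Omega(1/\log^2(1/\epsilon))$, so each tracer needs $O(\log(T/\epsilon))$ bits. The horizon was used only in rounding tracers. ∎

## C. Information Required by Shape and Drift

### C.1 Reading a cluster

The queries and the shape argument in this subsection follow [1, Sec. C].

Suppose the archive contains the origin and all its other candidates lie in $[3/8,1]^d$. Call a site $z\in[1/2,3/4]^d$ *$b$-isolated* if no candidate has distance from $z$ strictly between $b\gamma$ and $(b+2)\gamma$. Its *cluster* $U$ consists of the candidates within $b\gamma$. Here $b$ is a constant. We choose $c_0$ last, so that $(b+2)\gamma\le\sigma/2\le1/16$.

Take $\mathcal C=[0,1/4]^d\cup\mathbb B(z,(b+1)\gamma)$, which has margin $\gamma$. Use the single pixel
$$G(x)=\tfrac12+\sigma(1-4x_1)_+^2+\lambda\chi(x_1)\,w\cdot(x-z),\qquad|w|\le1 .$$
The fixed smooth cutoff $\chi$ is $0$ on $[0,1/4]$ and $1$ on $[3/8,1]$. This pixel is admissible for a small constant $\lambda\le1$ and small $\sigma$.

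Let $g$ and $\varrho$ be the midpoint and half-range of the surviving pixel values. The value $g$ is attained on $[0,1/4]^d$, so $F=\varrho^2\le\sigma^2$. The excess of an output $x$ equals
$$|G(x)-g|^2+2\varrho|G(x)-g| .$$
This gives two tests.

- **Position test.** If $U\ne\varnothing$, then $\varrho\ge\sigma/4$, so $\mathbb E|G(x)-g|\le2q$. We can therefore estimate $\min_{u\in U}w\cdot(u-z)$ with mean absolute error at most $4q/\lambda$.
- **Membership test.** Set $w=0$. The midpoint is $1/2+\sigma/2$ if a cluster point survives, and $1/2+\sigma$ otherwise. Choosing the nearer value errs with probability at most $16\delta/\sigma^2\le16c_0$. We may also intersect the ball with a closed halfspace, provided the margin is preserved.

Place $\Theta(\gamma^{-d})$ sites on a grid of spacing $4\gamma$, with $b=1$. Occupy them independently with probability $1/2$. The membership test and Fano's inequality give $B\gtrsim\gamma^{-d}$. This is the shape bound when $\gamma/q$ is bounded.

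Otherwise put $a=100q/\lambda\le\gamma/10$. For $d=1$, give each site one candidate at an independent uniform offset in $a\mathbb Z\cap[0,\gamma]$.

For $d\ge2$, choose $\Theta(W)$ unit vectors with $w_i\cdot w_j\le1-a/\gamma$ for $i\ne j$. Give each site the candidates $z-(\gamma-a\omega_i)w_i$, with independent fair bits $\omega_i$. The minimum in direction $w_i$ is then $-\gamma+a\omega_i$.

In both cases the position test recovers each label with error probability at most $0.08$. Fano's inequality yields
$$B^{\rm rand}\gtrsim\gamma^{-d}W. \tag{C.1}$$

### C.2 Many bounded counters

Entropies in this subsection use natural logarithms, and $\mathsf h$ denotes differential entropy.

The sharp Young inequality [15, 16] states the following. For probability densities $f_1,f_2,f_3$ on $\mathbb R^m$ and $\alpha_i\in(0,1)$ with $\sum_i\alpha_i=2$,
$$\iint f_1(x)^{\alpha_1}f_2(y)^{\alpha_2}f_3(x+y)^{\alpha_3}\,dx\,dy\le\exp\Big(\frac m2\sum_i\psi(\alpha_i)\Big),$$
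where $\psi(\alpha)=-\alpha\ln\alpha+(1-\alpha)\ln(1-\alpha)$.

Apply it to the densities of $Y_1$, $Y_2$ and $Y_1+Y_2$, assuming finite entropies. Jensen's inequality gives
$$\mathsf h(Y_1,Y_2)\le\alpha_1\mathsf h(Y_1)+\alpha_2\mathsf h(Y_2)+\alpha_3\mathsf h(Y_1+Y_2)+\frac m2\sum_i\psi(\alpha_i).$$
For $0<\mu<1$, take $(\alpha_1,\alpha_2,\alpha_3)=(\frac{1+\mu}2,1-\frac\mu2,\frac12)$. We have $\psi\le0$ on $[1/2,1)$ and $\psi(1-\mu/2)\le\frac\mu2\ln\frac{e\mu}2$. Hence
$$\mu\mathsf h(Y_2)\le\mathsf h(Y_1+Y_2)-(1-\mu)\mathsf h(Y_1)+2I(Y_1;Y_2)+\frac{m\mu}2\ln\frac{e\mu}2. \tag{C.2}$$

**Lemma C.1.** *There is an absolute integer $R$ with the following property. Suppose a randomized $B$-bit algorithm reads $a_1,\dots,a_T\in\mathbb R^m$. Whenever all partial sums $x_t$ lie in $[-R,R]^m$, suppose its output satisfies $\mathbb E|\widehat x-x_T|^2\le m/R$. Then $B\ge m\lfloor\log_R(T/2)\rfloor$.*

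*Proof.* Put $p=1/R$. Under $\mathsf Q$, let the increments be independent $N(0,I_m/T)$ vectors. Let $\mathsf P$ be $\mathsf Q$ conditioned on the promise. By Kolmogorov's inequality, each coordinate obeys the promise with probability at least $1-p^2\ge e^{-p}\ge1/2$. The coordinates remain independent under $\mathsf P$, so
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le pm,\qquad\mathbb E_{\mathsf P}|x_t-x_v|^2\le2m(t-v)/T\quad(v\le t).$$
Work under $\mathsf P$, and fix coins for which the mean squared error is at most $pm$. Let $S_t$ be the memory state. Below, $Z$ and $Z'$ denote fresh independent standard Gaussian vectors. Define
$$\mathcal I_\mu(Y\mid U)=I(Y;Y+\sqrt\mu Z\mid U)=\mathsf h(Y+\sqrt\mu Z\mid U)-\tfrac m2\ln(2\pi e\mu).$$

*Choosing a time.* Put $\Phi_t=\mathcal I_1(x_t\mid S_t)$. The Gaussian maximum-entropy bound gives $0\le\Phi_t\le m$ and $\Phi_T\le pm/2$. Let $k_t$ be the divergence between the laws of $a_{\le t}$ under $\mathsf P$ and $\mathsf Q$. Then $\Theta_t=\Phi_t+2k_t$ is nonnegative, and $\Theta_T\le3pm$.

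Choose $t\in\{0,\dots,T\}$ minimizing $\Theta_t-6pmt/T$. The minimum is at most $-3pm$, so $t\ge T/2$. Moreover,
$$\Theta_t-\Theta_u\le6pm(t-u)/T\qquad(u<t). \tag{C.3}$$
Fix an integer $1\le j\le\log_R(T/2)$. Put $u=t-R^j$, $v=t-R^{j-1}$ and $\mu=(t-v)/T$. We show that
$$I(S_t;a_{u+1},\dots,a_v\mid a_{\le u})\ge m. \tag{C.4}$$

*Uncertainty with the state.* Apply (C.2) conditionally on $U=(S_u,S_t)$, with
$$Y_1=x_u+Z,\qquad Y_2=x_t-x_u+\sqrt\mu Z'.$$
Writing $\mathsf h_0=\frac m2\ln(2\pi e)$, we have
$$\mathsf h(Y_1+Y_2\mid U)\le\mathsf h_0+m\mu/2+\Phi_t,$$
$$\mathsf h(Y_1\mid U)=\mathsf h_0+\Phi_u-I(Y_1;S_t\mid S_u).$$
The first bound uses $\mathcal I_{1+\mu}\le\mathcal I_1$.

Given $S_u$, the pair $(S_t,Y_2)$ is a function of $a_{u+1},\dots,a_t$ and $Z'$. Also, $S_u$ is a function of $a_{\le u}$. Data processing and the chain rule give
$$I(Y_1;S_t\mid S_u)+I(Y_1;Y_2\mid U)\le I(a_{\le u};a_{u+1},\dots,a_t)\le k_t-k_u .$$
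The last step holds because $\mathsf Q$ is a product measure. Substitute these bounds into (C.2), divide by $\mu$ and use (C.3):
$$\mathcal I_\mu(x_t-x_u\mid U)\le\frac m2+\Phi_u+\frac{\Theta_t-\Theta_u}\mu+\frac m2\ln\frac e2\le8m .$$

The pair $U'=(a_{\le u},S_t)$ determines both $U$ and $x_u$, so $\mathcal I_\mu(x_t\mid U')\le8m$. The difference between $x_v+\sqrt\mu Z$ and $x_t+\sqrt\mu Z'$ has mean square at most $4m\mu$. Reveal the second variable, then the first, and use the chain rule and the maximum-entropy bound. This gives
$$\mathcal I_\mu(x_v\mid U')\le\mathcal I_\mu(x_t\mid U')+\tfrac m2\ln4\le9m. \tag{C.5}$$

*Uncertainty without the state.* Given $a_{\le u}$, the law of $x_v-x_u$ has average divergence at most $pm$ from $N(0,(R-1)\mu I_m)$. Hence
$$\mathsf h(x_v\mid a_{\le u})\ge\tfrac m2\ln(2\pi(R-1)\mu)-pm .$$
Adding independent noise does not decrease entropy. For large $R$ we obtain
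$$\mathcal I_\mu(x_v\mid a_{\le u})\ge\tfrac m2\ln\tfrac{R-1}e-pm\ge10m .$$
Subtracting (C.5) gives $I(S_t;x_v+\sqrt\mu Z\mid a_{\le u})\ge m$, and data processing proves (C.4).

The intervals $(u,v]$ for different $j$ are disjoint. Summing (C.4) by the chain rule bounds the entropy of $S_t$, and hence $B$, from below. ∎

### C.3 Counters as smooth actions

Choose a large integer $\Lambda$, then a large constant $C_2$, and put $h=(C_2\epsilon)^{1/r}$. For small $c_0$ we have $h\le1/8$. The first step inserts the origin and $m\asymp\epsilon^{-d/r}$ sites $z_i\in[1/2,3/4]^d$, on a grid of spacing $2h$.

Fix a smooth vector field supported in the open unit ball and equal to the first basis vector $e_1$ on $\mathbb B(0,1/2)$. Let $\varphi^\tau$ be its flow. Encode an increment $a\in\mathbb R^m$ by the action
$$x\longmapsto z_i+h\,\varphi^{\Lambda\epsilon a_i/h}\big((x-z_i)/h\big)\qquad\text{on }\mathbb B(z_i,h),$$
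extended by the identity elsewhere.

Flow times add. Under the promise of Lemma C.1, every window has flow times at most $\tau=2R\Lambda\epsilon/h\le1$ in absolute value. The $j$th derivative of its difference from the identity is $O(\tau h^{1-j})$, for $j\le n+1$. Interpolation gives $\|A-\mathrm{id}\|_r=O(R\Lambda/C_2)\le1$. The episode is thus $(r,2)$-regular.

After $t$ increments, candidate $i$ is at $z_i+\Lambda\epsilon x_{t,i}e_1$. Since $h\ge C_2^{1/r}\gamma$, each site is $R\Lambda$-isolated.

If $\epsilon=q$, the position test estimates each final counter with mean absolute error at most $4/(\lambda\Lambda)$.

If $\epsilon=\gamma$, run the membership test with the halfspaces $\{x:x_1\ge z_{i,1}+j\gamma\}$ for integers $-R\Lambda<j\le R\Lambda$. At most two of these queries violate the margin. Estimate the counter by $-R+N_+/\Lambda$, where $N_+$ counts positive answers. The mean absolute error is at most $3/\Lambda+32Rc_0$.

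Clip the estimates to $[-R,R]$. For large $\Lambda$ and then small $c_0$, each has mean squared error at most $1/R$. Lemma C.1, with $T-1$ increments, gives $B^{\rm rand}\gtrsim\epsilon^{-d/r}\log T$ for all $T$ above a constant. Smaller $T$ are covered by (C.1) and (A.2). Together with (C.1), this completes the proof of Theorem 1. ∎

## D. Expanding Steps

**Upper bound.** While the remaining expansion budget is $j$, run Theorem 3 at scales $(\lambda_j\gamma,\lambda_j\epsilon)$, where
$$\lambda_j=2^{-j}(H-j+1)^{-2}.$$
At an expanding step, read the archive and apply the action. Restart with the resulting set and the new candidates.

A window containing at most $j$ expansions turns this phase's covering mixtures into mixtures of radius $O(\theta_*2^j\lambda_j\gamma)$. Their mean error is
$$O\big(\theta_*2^j\lambda_j\epsilon+(\theta_*2^j\lambda_j\gamma)^\nu\big).$$
The phase therefore contributes $O(\theta_*/(H-j+1)^2)$ to $\Delta$ at the original scales. These errors sum to $O(\theta_*)$, so the readout of Section 4.2 applies. Since $\lambda_j^{-1}=O(2^H)$ and $W$ is unchanged, every phase meets the stated memory bound, including the counter $j$.

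**Lower bound.** Build the instances of Section C in the first $T-H$ steps, with $\gamma,q,\epsilon$ multiplied by $2^{-H}$. Fix a smooth odd function $\zeta$ on $[-1,1]$ with $0\le\zeta'\le2$, $|\zeta|\le1/8$, and $\zeta(t)=2t$ for $|t|\le1/32$.

To query a site $z$, apply
$$x\longmapsto z+\big(\zeta(x_i-z_i)\big)_{i\le d}$$
$H$ times, inserting the origin at the last step. The $j$th iterate of $\zeta$ has first derivative at most $2^j$ and second derivative $O(4^j)$. By interpolation and the chain rule, all windows obey the promise for a large constant $L$.

Offsets from $z$ of maximum norm at most $2^{-H}/16$ are multiplied by exactly $2^H$. All other old points end in $[3/8,7/8]^d$, at distance at least $1/16$ from $z$. The queried site is thus isolated at the original scale, and both tests apply.

Each site can be queried by continuing separately from the same stored state. The two instances now have $\Theta(2^{dH}\gamma^{-d})$ and $\Theta((2^H/\epsilon)^{d/r})$ sites. Since $T-H-1\ge T/2$, Corollary 2 follows. ∎

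## E. The Lipschitz Lower Bound

Suppose $B\le N^2$ for an integer $N\ge1$. We construct two $(1,9)$-regular episodes, of the same length $O(1600^N)$, that end in the same memory state but need different outputs. Padding with idle steps then gives Theorem 4. We use two coordinates $(z,y)$ and leave the others unchanged.

**Registers.** Divide the $z$-axis into $2N$ slots of width $w=1/(2N)$. The construction maintains $N$ *registers*, with integer ranks $\lambda_1\ge\dots\ge\lambda_N\ge0$ and residuals $g_i\in(-1,1)$. Register $i$ occupies slot
$$j_i=i+N-\lambda_i$$
and has a candidate above the center of that slot. Initially all ranks, residuals and heights are zero. We stop when $\lambda_1=N$.

Let $\tau_i$ be the tent function on register $i$'s slot, with peak $1$ at its center. For $a\in\mathbb R^N$, define the shear
$$\Sigma_a(z,y)=\Big(z,\ \Big[y+w\sum_ia_i\tau_i(z)\Big]_{[0,1]}\Big),$$
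where brackets denote clipping.

**One round.** The episodes begin the round in the same memory state. More than $2^{N^2}$ vectors have entries in $\{0,2^{-N},\dots,1\}$. Two distinct ones, $a$ and $a'$, therefore give shears leading to the same next state.

Apply $\Sigma_a$ in the first episode and $\Sigma_{a'}$ in the second. Then apply $\Sigma_{-a'}$ in both, and replace $g$ by $g+a-a'$. The order of $a,a'$ is chosen below. A third step, common to both episodes, combines the following operations.

1. Delete each register with $g_i\le-1$. Collapse its slot to its left endpoint, and translate everything to its right by $-w$. Renumber the remaining registers.
2. If some $g_i\ge1$, take the first such $i$. Let $i_0$ be the first register of the same rank. Slot $j_{i_0}-1$ is unoccupied; call its center $z^*$. Apply $z\mapsto\min\{z,z^*\}$. Replace all registers from $i_0$ onward by one new register in that slot. It has rank $\lambda_i+1$, residual zero, and the candidate of register $i$.
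3. Restore the count to $N$ by appending registers of rank and residual zero. Insert their candidates at height zero.

These operations preserve the slot formula and the order of ranks, and return all residuals to $(-1,1)$. After every round, all candidates of the second episode have height zero. In the first episode, the candidate of register $i$ has height at least $w(\lambda_i+g_i)$. Clipping preserves this inequality because $w(\lambda_i+g_i+a_i)\le w(N+1)\le1$.

**Termination.** Consider the potential
$$\Pi=\sum_i20^{-j_i}(1+g_i)_+^2<1 .$$
For $g>-1$ and any real $t$,
$$(1+g+t)_+^2+(1+g-t)_+^2-2(1+g)^2\ge t^2 .$$
One of the two orders of $a,a'$ therefore increases $\Pi$ by at least $\frac12\,20^{-2N}4^{-N}$. Choose that order.

Operations 1 and 3 do not decrease $\Pi$. Operation 2 removes at most $9\sum_{j\ge j_{i_0}}20^{-j}$ and adds the larger amount $20^{1-j_{i_0}}$. The construction thus stops within $2\cdot1600^N$ rounds.

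Insert the origin in both episodes. The first now has a candidate of height at least $1/2$, while all heights in the second are zero. Query $\mathcal C=X$ with the pixel $G=\sigma y$. Both oracle losses are at most $\sigma^2$, and the optimal pixel values differ by at least $\sigma/4$. The common output has excess at least $\sigma^2/64>\delta$ in one episode.

**Regularity.** Fix a window in either episode. Its horizontal part is $1$-Lipschitz. Each initial half-slot is translated onto half-slots until it is collapsed to a point. Before collapse it belongs to at most one register, because removing a register collapses that register's whole slot.

Over one register's lifetime, the running sum of its shear coefficients stays in $[-2,2]$. Let $b_t(z)$ be the vertical shift, before clipping, applied at step $t$ to a point with initial abscissa $z$. It follows that every sum of consecutive $b_t$ is $8$-Lipschitz in $z$.

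For two trajectories, clipping gives
$$y_t-y_t'\le\max\{0,\ y_{t-1}-y'_{t-1}+b_t(z)-b_t(z')\}.$$
Iterating this inequality and its symmetric version bounds the final height difference by $|y-y'|+8|z-z'|$. Every window is therefore $9$-Lipschitz. ∎
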